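# Asynchronous ADMM with Fixed Linear Workers and a Common Broadcast: The Price of a Partial Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus ADMM converges, for any penalty, on every convex problem with a primal-dual solution. A common way to make it asynchronous is to let the master proceed once $S$ of the $N$ workers have reported, provided each reports at least once every $\tau$ iterations. We ask whether the guarantee can survive this change. We consider algorithms in which a worker solves one proximal subproblem per message and otherwise forms fixed linear combinations, while a linear master, whose coefficients may depend on recent arrivals, sends the same $m$ vectors to all reporting workers. Convergence means that, from every start and on every allowed schedule, the output tends to a solution and the changes of the state tend to zero.

If $N\ge4$ workers run the same program and $\tau\ge2$, a convergent algorithm exists if and only if $S\ge N-1$. If the programs may differ, $\tau\ge3$ and $1\le N-S\le N/6$, the least possible $m$ is exactly $2(N-S)$. This value is attained by an ADMM based on polynomial interpolation, with ergodic rate $O(\tau/T)$. We also show that the asynchronous ADMM of Zhang and Kwok can diverge exponentially on strongly convex quadratics whenever $N\ge3$, $S<N$ and $\tau\ge2$.

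## 1. Introduction

Large data sets are commonly spread over many machines, and a model must be fitted without bringing them together. This leads to the problem

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^N f_i(x),\tag{1}$$

where the closed proper convex function $f_i$ is known only to worker $i$. Giving each worker its own copy of the variable yields the consensus form

$$\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N f_i(x_i)\ :\quad x_i=z,\quad i=1,\dots,N.\tag{2}$$

We call the problem *solvable* if there are $x^*$ and multipliers $\lambda_i^*\in-\partial f_i(x^*)$ with $\sum_i\lambda_i^*=0$.

The alternating direction method of multipliers (ADMM) is a standard solver for (2) (Boyd et al., 2011). All workers run one short program, and the master broadcasts one vector per iteration. Most importantly, ADMM converges on every solvable problem with any fixed penalty (Eckstein & Bertsekas, 1992). Its weakness is that every iteration waits for the slowest worker.

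Zhang & Kwok (2014) proposed to keep the ADMM updates and relax the waiting rule. Their master requires only $S$ fresh reports (a *partial barrier*), as long as every worker reports at least once every $\tau$ iterations (*bounded delay*). Several later algorithms share this design. However, their analyses assume random arrivals, or smooth objectives with parameters tuned to the smoothness constant. It is natural to hope that a better proof, or a variant with enough damping or memory, would restore the unconditional guarantee.

In this paper, we settle the question for *clockless schemes*. In such a scheme, each worker makes one proximal step per message and uses fixed linear coefficients. The master is linear, may use any finite memory and any finite window of past arrivals, and sends a common message. We require convergence on all solvable problems, from all starting states and on all allowed schedules (Definition 4.1). The results are as follows.

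1. With $N\ge4$ identical workers and $\tau\ge2$, one straggler per iteration can be tolerated, but two cannot, however long the messages are (Theorem 4.3).
2. With distinct worker programs, broadcasting $2(N-S)$ vectors suffices for every $S<N$. No smaller number suffices when $\tau\ge3$ and $N-S\le N/6$ (Theorems 4.2 and 4.4).
3. For $N\ge3$, $S<N$ and $\tau\ge2$, the algorithm of Zhang and Kwok can diverge from its standard initialization, even when only one worker is ever late (Theorem 5.1).

Section 2 reviews earlier work. Section 3 defines clockless schemes and constructs one. Section 4 states the main theorems, Section 5 gives the divergent instance, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

### 2.1. Asynchronous Consensus ADMM

Write $\operatorname{prox}_{\gamma f}(v)=\arg\min_x f(x)+\|x-v\|^2/(2\gamma)$. In the async-ADMM of Zhang & Kwok (2014), with penalty $\beta>0$, the updates are

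$$x_i\leftarrow\operatorname{prox}_{f_i/\beta}\Big(\tilde z_i-\frac{\lambda_i}{\beta}\Big),\qquad z\leftarrow\frac1N\sum_{i}\Big(\hat x_i+\frac{\hat\lambda_i}{\beta}\Big),\qquad \lambda_i\leftarrow\lambda_i+\beta(x_i-z).\tag{3}$$

Here $\tilde z_i$ is the last $z$ that worker $i$ received, and $(\hat x_i,\hat\lambda_i)$ is its last report. Only the workers that have just reported receive the new $z$ and update $\lambda_i$. The authors state an expected $O(N\tau/(TS))$ rate, assuming equal arrival probabilities.

Chang et al. (2016) add a proximal term at the master and analyze deterministic bounded delays. They assume Lipschitz gradients and a penalty that exceeds a function of the Lipschitz constant. They also observe that a small change to their algorithm can destroy convergence. The analyses of ARock (Peng et al., 2016), FedDR (Tran-Dinh et al., 2021) and the method of Wu et al. (2023) rely on random selection of blocks or workers.

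Other designs handle nonsmooth problems deterministically. The projective splitting of Combettes & Eckstein (2018) allows bounded delays, using a nonlinear coordination step that updates all dual variables. Zhang & Jaillet (2025) allow different known update periods, using coefficients that depend on those periods. Neither method is a clockless scheme.

### 2.2. Limits of Splitting Methods

Chen et al. (2016) showed that the direct three-block extension of ADMM can diverge. Ryu (2020) introduced impossibility theorems for whole classes of methods built from linear operations and resolvents. Malitsky & Tam (2023) determined the least memory needed when each resolvent is used once per iteration. These works concern synchronous iterations. Our model is an asynchronous version of the last two, and Lemma B.1 adapts their argument about fixed points. The obstruction found here is dynamical: a scheme can have exactly the right fixed points and still be unstable.

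We use two classical ideas. Douglas–Rachford iterates spiral slowly between nearly parallel subspaces (see Bauschke et al., 2014), and switching between stable oscillators can cause instability (see Liberzon, 2003). Our construction uses polynomial evaluation as in Reed & Solomon (1960). Codes have been used against stragglers by replicating or encoding data (Tandon et al., 2017; Karakus et al., 2017). Here only the broadcast is encoded.

## 3. Clockless Asynchronous Consensus ADMM

### 3.1. Schedules and Clockless Schemes

Let $\Phi^k$ be the set of workers whose reports arrive at master iteration $k$. The schedule $(\Phi^k)_{k\in\mathbb Z}$ is *admissible* if $|\Phi^k|\ge S$ for all $k$, and every worker belongs to at least one of any $\tau$ consecutive sets. Runs start at $k=0$. Negative indices only specify the master's initial record of arrivals.

The state of a *clockless scheme* is $X=(u,w_1,\dots,w_N)$. The master's part $u$ and the workers' parts $w_i$ are finite lists of vectors in $\mathbb R^d$. The first $m$ vectors of $u$ form the broadcast $b$, and one designated vector of $u$ is the output $z$. We call $m$ the *width*.

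At iteration $k$, the master sets $u\leftarrow A^kX$. Then each worker $i\in\Phi^k$ performs

$$v_i=C_iw_i+D_ib,\qquad x_i=\operatorname{prox}_{\gamma_if_i}(v_i),\qquad w_i\leftarrow E_iw_i+H_ib+h_ix_i,\tag{4}$$

and the other workers keep their states.

The matrices have scalar entries and act on lists of vectors. They and the constants $\gamma_i>0$ may depend on $N,S,\tau$, but not on $d$ or the objectives. The matrix $A^k$ may be any function of $(\Phi^{k-L+1},\dots,\Phi^k)$, for some fixed $L\ge1$. Thus the master may keep a buffer for every worker, use momentum, and weight reports by their age. The workers are *identical* if the coefficients in (4) do not depend on $i$.

In a real cluster, the master can read $w_i$ only when $i\in\Phi^k$. The algorithm below respects this restriction, and the lower bounds hold even without it.

Async-ADMM is a clockless scheme of width 1 with identical workers. So are FedDR and the algorithm of Chang et al. (2016), with exact subproblem solutions and no regularizer at the master.

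### 3.2. Updates by the Master

We now construct a scheme, called *coded-ADMM*, for $s=N-S\ge1$. In Douglas–Rachford form, relaxed synchronous ADMM is

$$x_i=\operatorname{prox}_{f_i/\beta}(p_i),\qquad z=\frac1N\sum_i(2x_i-p_i),\qquad p_i\leftarrow p_i-\eta(x_i-z).$$

We want every $p_i$ to advance at every iteration, even when worker $i$ is absent. To do this, we store it as

$$p_i=y_i+\psi(i).$$

The worker holds $y_i$. The master holds $\psi$, a polynomial of degree less than $s$ with coefficients in $\mathbb R^d$. Since at most $s$ workers are absent, a change of $\psi$ can carry out all their updates.

**Algorithm 1.** Coded-ADMM: iteration $k$ at the master.

1. For $i\in\Phi^k$, store the received $(x_i,v_i)$ as $(\hat x_i,\hat v_i)$.
2. Set $z\leftarrow\frac1N\sum_{i=1}^N(2\hat x_i-\hat v_i)$.
3. Let $\varphi$ be the Lagrange interpolant with $\varphi(j)=\hat x_j$ for all $j\notin\Phi^k$. If nobody is absent, let $\varphi\equiv z$.
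4. Set $\psi\leftarrow\psi+\eta(z-\varphi)$.
5. Broadcast the $2s$ coefficients of $\varphi$ and $\psi$ to the workers in $\Phi^k$.

### 3.3. Updates by the Worker

A worker that is present cancels the unwanted part of the change in $\psi(i)$.

**Algorithm 2.** Coded-ADMM: worker $i$, on receiving $(\varphi,\psi)$.

1. Set $y_i\leftarrow y_i-\eta(x_i-\varphi(i))$.
2. Set $v_i\leftarrow y_i+\psi(i)$ and $x_i\leftarrow\operatorname{prox}_{f_i/\beta}(v_i)$.
3. Send $(x_i,v_i)$ to the master.

Adding the changes of $y_i$ and $\psi(i)$ shows that, for present and absent workers alike,

$$p_i\leftarrow p_i-\eta(\hat x_i-z).\tag{5}$$

The *standard initialization* at a point $x^0$ is $\psi=0$, $y_i=v_i=\hat v_i=x^0$ and $x_i=\hat x_i=\operatorname{prox}_{f_i/\beta}(x^0)$. It takes one full round.

**Remark.** When $s=1$, both polynomials are constants, so the workers are identical.

### 3.4. Discussion

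Recursion (5) is easy to implement outside the model. The master could send each worker its own $p_i$. Alternatively, it could broadcast the last $\tau$ values of $z$ together with its clock. A worker could then count the iterations it missed and replay them. The lower bounds below therefore measure the cost of having neither private messages nor time stamps.

## 4. Convergence Analysis

**Definition 4.1.** A clockless scheme is *$(S,\tau)$-convergent* if, for every solvable problem, every admissible schedule and every initial state, $X^{k+1}-X^k\to0$ and $z^k$ converges to a minimizer of (1).

The definition asks for no rate, and the state need not converge or even stay bounded.

**Theorem 4.2.** *Let $1\le S<N$, $\tau\ge1$, $\beta>0$ and $\eta=1/(4\tau)$. Then coded-ADMM is $(S,\tau)$-convergent and has width $2(N-S)$.*

*For a solvable problem and the standard initialization, let $\bar x_i$ and $\bar z$ be the averages of $\hat x_i$ and $z$ over the first $T$ iterations, and put*

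$$\Delta=\sum_{i=1}^N\Big(\beta\|x^0-x^*\|^2+\frac1\beta\|\lambda_i^*\|^2\Big).$$

*On every admissible schedule,*

$$\sum_i\big[f_i(\bar x_i)-f_i(x^*)+\langle\lambda_i^*,\bar x_i-\bar z\rangle\big]\le\frac{2\tau\Delta}{T},\qquad \Big(\sum_i\|\bar x_i-\bar z\|^2\Big)^{1/2}\le\frac{8\tau}{T}\sqrt{\frac\Delta\beta}.\tag{6}$$

Coded-ADMM uses worker identities and a long broadcast. The next two theorems show that both are needed.

**Theorem 4.3.** *Let $N\ge4$ and $\tau\ge2$. An $(S,\tau)$-convergent clockless scheme with identical workers exists if and only if $S\ge N-1$.*

**Theorem 4.4.** *Let $1\le N-S\le N/6$, and let $m^*$ be the least width of an $(S,\tau)$-convergent clockless scheme. If $\tau\ge3$, then*

$$m^*=2(N-S).$$

*If $\tau=2$, then $\frac32(N-S)\le m^*\le2(N-S)$.*

The lower bounds can be understood as follows.

- On nearly parallel constraints, every convergent scheme behaves like an almost undamped oscillator, exchanging primal error for dual error.
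- The orbit is an ellipse whose shape depends on the ratio of the primal and dual speeds. If two schedules give different shapes, switching between them every quarter turn amplifies the error.
- A clockless worker advances only when it reports, so the broadcast has to correct its speed. Two alternating groups of $s$ stragglers need $2s$ independent corrections. Identical workers that always report together cannot be corrected separately at all.

**Corollary 4.5.** *For all $N\ge6$, $S<N$ and $\tau\ge2$, the least width of an $(S,\tau)$-convergent clockless scheme is $\Theta(N-S)$, and it is at least 2.*

Indeed, such a scheme is also $(N-s',\tau)$-convergent for $s'=\min\{N-S,\lfloor N/6\rfloor\}$, and $s'\ge\max\{1,(N-S)/11\}$. In this range, no choice of penalty, relaxation or damping that depends only on $N,S,\tau$ makes a width-1 scheme convergent.

## 5. A Divergent Instance for Async-ADMM

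For the updates (3), failure occurs on smooth problems and from the usual starting point.

**Theorem 5.1.** *Let $N\ge3$, $S<N$, $\tau\ge2$ and $\beta>0$. There are strongly convex quadratics $f_1,\dots,f_N$ on $\mathbb R^2$ and a periodic admissible schedule for which async-ADMM, started from $z^0=0$ and $\lambda_i^0=0$, satisfies*

$$\limsup_k\|z^k\|^{1/k}>1\qquad\text{and}\qquad\limsup_k\max_i\|x_i^k\|^{1/k}>1.$$

*In this schedule only worker 1 is ever absent, and never twice in a row.*

This has a consequence for Theorem 4.2 of Zhang & Kwok (2014). That theorem bounds the expectation of the first quantity in (6) by $O(1/T)$, with $\bar x_i$ averaged over worker $i$'s own iterations. Its assumption is that all workers have the same arrival probability at each iteration.

Choose the late worker in Theorem 5.1 uniformly at random, once, before the run. The arrival probabilities are then equal. By strong convexity, the quantity in question is at least a positive multiple of $\sum_i\|\bar x_i-x^*\|^2$. The stated bound would therefore keep the averages bounded when worker 1 is chosen, which happens with probability $1/N$. This would force $x_i^k=O(k)$, contradicting Theorem 5.1.

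So the bound is false when the assumption is read as equality of marginal probabilities. The example does not address independent arrivals, or equal probabilities conditional on the past.

## 6. Conclusion

Among clockless schemes, keeping ADMM's unconditional convergence under a partial barrier has a definite cost. For $N\ge4$ and $\tau\ge2$, identical workers tolerate exactly one straggler. For $\tau\ge3$ and between 1 and $N/6$ stragglers, distinct workers need exactly two broadcast vectors per straggler. The exact width for $\tau=2$, or for more stragglers, is determined here only up to a constant factor. The lower bounds do not cover nonlinear masters, diminishing step sizes, or several proximal steps per message.

## Appendix A. Proof of Theorem 4.2

Put $\gamma=1/\beta$ and stack vectors over the workers. Let $p^k$ be the value of $p$ before iteration $k$, and let $\hat x^k,\hat v^k,z^k$ be the values used in that iteration. With $r_i^k=\hat x_i^k-z^k$, recursion (5) reads $p^{k+1}=p^k-\eta r^k$. First assume the standard initialization, and set $r^k=0$ for $k<0$.

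A buffered report arrived at most $\tau-1$ iterations ago. It was computed just after the worker's previous arrival, at most $\tau$ iterations before that, or at initialization. Hence, with $K=2\tau-2$, we have $\hat v_i^k=p_i^j$ for some $\max\{k-K,0\}\le j\le k$. Therefore

$$\|\hat v_i^k-p_i^k\|\le\eta\sum_{l=1}^K\|r_i^{k-l}\|.\tag{7}$$

Let $\hat g_i^k=(\hat v_i^k-\hat x_i^k)/\gamma\in\partial f_i(\hat x_i^k)$ and $p_i^*=x^*-\gamma\lambda_i^*$. If $J$ is the orthogonal projection that averages over workers, then $r^k=(I-J)\hat x^k+\gamma J\hat g^k$. Expanding, and using $\sum_i\lambda_i^*=0$, gives

$$\langle r^k,\hat v^k-p^*\rangle=\|r^k\|^2+\gamma\sum_i\langle\hat x_i^k-x^*,\hat g_i^k+\lambda_i^*\rangle\ge\|r^k\|^2+\gamma\,\mathcal E(\hat x^k),\tag{8}$$

where $\mathcal E(x)=\sum_i[f_i(x_i)-f_i(x^*)+\langle\lambda_i^*,x_i-x^*\rangle]\ge0$.

By (7), $2\eta\langle r^k,\hat v^k-p^k\rangle\le\eta^2\sum_{l=1}^K(\|r^k\|^2+\|r^{k-l}\|^2)$. Following the delay potential of Peng et al. (2016), define

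$$W^k=\|p^k-p^*\|^2+\eta^2\sum_{l=1}^K(K+1-l)\|r^{k-l}\|^2.$$

Expanding $\|p^{k+1}-p^*\|^2$ and using (8) yields

$$W^{k+1}\le W^k-\eta\big(2-\eta(2K+1)\big)\|r^k\|^2-2\eta\gamma\,\mathcal E(\hat x^k).\tag{9}$$

Here $\eta(2K+1)\le1$ and $W^0=\Delta/\beta$. Summing (9) and using convexity gives $\mathcal E(\bar x)\le2\tau\Delta/T$. This is the first bound in (6), since $\sum_i\lambda_i^*=0$. The second follows from $\bar x_i-\bar z=(p_i^0-p_i^T)/(\eta T)$ and $\|p^0-p^T\|\le2\sqrt{W^0}$.

From an arbitrary initial state, (7)–(9) hold for $k\ge2\tau$. So $p^k$ is bounded, $r^k\to0$ and $\hat v^k-p^k\to0$. At a cluster point of $p^k$, continuity of the proximal maps makes both orthogonal components of the residual vanish. The cluster point therefore equals $p^*$ for some primal-dual solution.

Applying (9) to that solution shows that $p^k$ converges to it. Thus $v_i$ and $\hat v_i$ converge, the vectors $x_i,\hat x_i,z$ tend to $x^*$, and $\varphi$ tends to the constant polynomial $x^*$. The increments of $y_i$ and $\psi$ then tend to zero. ∎

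## Appendix B. Proofs of Theorems 4.3 and 4.4

The existence claims follow from Theorem 4.2. For Theorem 4.3, use $s=1$, which also covers $S=N$. For the lower bounds, fix an $(S,\tau)$-convergent scheme. Unless stated otherwise, $d=1$.

### B.1. Equilibria and Drift

A *block* $\sigma$ is a finite sequence of arrival sets whose periodic repetition is admissible. An *equilibrium* is a state left unchanged by every iteration of that repetition. At an equilibrium, $v_i$ and $x_i$ are constant, and we write $g_i=(v_i-x_i)/\gamma_i$.

**Lemma B.1.** *At an equilibrium, $x_i=z$ for all $i$, and $\sum_ig_i=0$.*

*Proof.* Replace $f_i$ by $g_ix+q_i(x-x_i)^2/2$, with any $q_i>0$. Its proximal map still sends $v_i$ to $x_i$, so the state remains an equilibrium. By convergence, $z$ minimizes the new sum. Hence $\sum_ig_i+\sum_iq_i(z-x_i)=0$ for all positive $q_1,\dots,q_N$. ∎

We use two families of test problems. In the *linear problem*, $f_i(x)=c_ix$, so $x_i=v_i-\gamma_ic_i$. In the *point problem*, $f_i$ is the indicator of $\{a_i\}$, so $x_i=a_i$. One period of $\sigma$ acts on the state as

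$$X\mapsto P^{\rm lin}X+\Gamma^{\rm lin}c\qquad\text{and}\qquad X\mapsto P^{\rm pt}X+\Gamma^{\rm pt}a,$$

respectively.

The problems with $c=0$ and $a=0$ are solvable, so $P^n(P-I)\to0$ for either matrix $P$. Thus $P^n\to0$ on the range of $P-I$, and this range is complementary to $F=\ker(P-I)$. Consequently $P^n$ converges geometrically to a projection $\Pi$ onto $F$.

A point of $F$ has a periodic trajectory whose increments tend to zero, so $F$ is exactly the space of equilibria. By Lemma B.1, $v_i=z$ on $F^{\rm lin}$. On $F^{\rm pt}$ we have $v_i=\gamma_ig_i$ and $g\in\mathbf 1^\perp$.

For general $c$ or $a$, define the *drift* $Y=\Pi^{\rm lin}\Gamma^{\rm lin}c$ or $Y=\Pi^{\rm pt}\Gamma^{\rm pt}a$. From any start, the state during period $n$ is $nY+O(1)$. Moreover, some state is moved by exactly $Y$ in one period, because $I-\Pi$ and $I-P$ have the same range.

**Lemma B.2.** *For each block there are a scalar $\kappa\ne0$ and a matrix $M$, with kernel $\operatorname{span}(\mathbf 1)$ and range $\mathbf 1^\perp$, such that*

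$$z(\Pi^{\rm lin}\Gamma^{\rm lin}c)=-\kappa\sum_ic_i,\qquad g(\Pi^{\rm pt}\Gamma^{\rm pt}a)=-Ma.$$

*Proof.* Suppose the drift of a linear problem has $z(Y)=0$. Then $v_i(Y)=0$, so along the run from the zero state, $z$ and all $x_i$ stay in some interval $[-R,R]$. Add $\max\{|x|-R,0\}^2$ to each $f_i$. The run is unchanged and the problem becomes solvable, so it has a minimizer in $[-R,R]$. This forces $\sum_ic_i=0$. Hence the kernel of the linear form $c\mapsto z(Y)$ lies in $\mathbf 1^\perp$, which proves the first claim.

The second formula defines $M$, and its range lies in $\mathbf 1^\perp$. If $Ma=0$, all $v_i$ stay bounded along the run from zero. The run is then unchanged when $f_i$ is replaced by $q_i|x-a_i|$, for any sufficiently large $q_1,\dots,q_N$. Taking $q_j>\sum_{i\ne j}q_i$ makes $a_j$ the unique minimizer, so $z^k\to a_j$. This holds for every $j$, and so $a$ is constant. The rank-nullity theorem finishes the proof. ∎

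### B.2. Resonance

Let $d\in\{2,3\}$, and let $a\in\mathbb R^{N\times(d-1)}$ have rows $a_i^\top$. In the *tilted problem*, $f_i$ is the indicator of the hyperplane

$$\{(x',x'')\in\mathbb R^{d-1}\times\mathbb R:\ x''=\theta a_i^\top x'\}.$$

This problem is solvable, and its period map $P(\theta)$ is a matrix analytic in $\theta$. At $\theta=0$ the coordinates decouple, and $P(0)^n$ tends to a projection $\Pi$ onto $F=(F^{\rm lin})^{d-1}\times F^{\rm pt}$. On $F$, we read $z\in\mathbb R^{d-1}$ from the first factors and $g\in\mathbf 1^\perp$ from the last.

**Lemma B.3.** *Let $G=\Pi P'(0)\Pi$. For every $t>0$,*

$$P(\theta)^{\lfloor t/\theta\rfloor}\to e^{tG}\Pi\qquad(\theta\downarrow0).\tag{10}$$

*Under the flow $e^{tG}$ on $F$, the variables $z$ and $\chi=a^\top g$ obey*

$$\dot z=\kappa\chi,\qquad\dot\chi=-(a^\top Ma)z.\tag{11}$$

*Proof.* The limit is standard perturbation theory (Kato, 1966), and uses only the convergence of $P(0)^n$. Let $\Pi(\theta)$ be the spectral projection for the eigenvalues near 1, which is analytic for small $\theta$. On its kernel, the powers of $P(\theta)$ decay geometrically, uniformly in small $\theta$. Since $(P(0)-I)\Pi=\Pi(P(0)-I)=0$,

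$$(P(\theta)-I)\Pi(\theta)=\Pi(\theta)(P(\theta)-I)\Pi(\theta)=\theta G+O(\theta^2).$$

Thus $P(\theta)^n\Pi(\theta)=(I+\theta G+O(\theta^2))^n\Pi(\theta)$, which gives (10).

Projection onto the $i$th hyperplane satisfies

$$x_i'=v_i'+\theta a_iv_i''+O(\theta^2),\qquad x_i''=\theta a_i^\top v_i'+O(\theta^2).$$

From a point of $F$, the trajectory at $\theta=0$ is constant, with $v_i'=z$ and $v_i''=\gamma_ig_i$. The derivative of the trajectory in $\theta$ starts at zero. In the first $d-1$ coordinates it follows the linear problem with $c_i=-a_ig_i$. In the last it follows the point problem with targets $a_i^\top z$. Applying $\Pi$ and Lemma B.2 gives $\dot z=\kappa a^\top g$ and $\dot g=-Maz$. ∎

A *step* is an arrival set together with the master's matrix used with it. Call two blocks *compatible* if:

- all their concatenations are admissible;
- the steps within a copy of either block do not depend on which blocks precede it;
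- both blocks contain the same set of steps.

Compatible blocks have the same equilibria.

**Lemma B.4.** *If $\sigma_1$ and $\sigma_2$ are compatible, then $M_2=\rho M_1$, where $\rho=\kappa_2/\kappa_1$.*

*Proof.* Take the columns of $a$ linearly independent in $\mathbf 1^\perp$. By Lemma B.2, the map from $F$ to the pairs $(z,\chi)$ is onto.

By convergence, the period map of any admissible periodic schedule on the tilted problem has spectral radius at most 1. Apply this to $\sigma_j^{\lfloor t/\theta\rfloor}$ and to $\sigma_1^{\lfloor t_1/\theta\rfloor}\sigma_2^{\lfloor t_2/\theta\rfloor}$. Let $\theta\downarrow0$, restrict to $F$, and pass to the quotient $(z,\chi)$. It follows that each flow (11), and each composition of the two flows, has spectral radius at most 1.

We first show that $\kappa M$ is symmetric and positive definite on $\mathbf 1^\perp$, for either block. The generator of (11) has eigenvalues $\pm\sqrt{-\mu}$, where $\mu$ ranges over the eigenvalues of $\kappa a^\top Ma$. So every such $\mu$ is real and nonnegative. Taking $d=2$ shows that the symmetric part of $\kappa M$ is positive semidefinite.

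Choose an orthonormal basis of $\mathbf 1^\perp$ that diagonalizes this symmetric part. If $\kappa M$ is not symmetric, two basis vectors $e,e'$ have $\delta=\kappa e^\top Me'\ne0$. For $d=3$ and $a=(\xi e,\ e'/\xi)$,

$$\kappa a^\top Ma=\begin{pmatrix}\xi^2q&\delta\\-\delta&q'/\xi^2\end{pmatrix}\quad\text{with }q,q'\ge0.$$

Some $\xi>0$ satisfies $|\xi^2q-q'/\xi^2|<2|\delta|$. The eigenvalues are then nonreal, a contradiction. So $\kappa M$ is symmetric, and it is positive definite on $\mathbf 1^\perp$ by Lemma B.2.

Now take $d=2$ and $0\ne a\in\mathbf 1^\perp$. Put $\mu_j=a^\top M_ja$, $\omega_j=\sqrt{\kappa_j\mu_j}$ and $r_j=\kappa_j/\omega_j$. Run flow $j$ for a quarter turn, $t_j=\pi/(2\omega_j)$. The composition is

$$\begin{pmatrix}0&r_2\\-1/r_2&0\end{pmatrix}\begin{pmatrix}0&r_1\\-1/r_1&0\end{pmatrix}=\begin{pmatrix}-r_2/r_1&0\\0&-r_1/r_2\end{pmatrix}.\tag{12}$$

Its spectral radius is at most 1 only if $r_1^2=r_2^2$, that is, $\mu_1/\kappa_1=\mu_2/\kappa_2$. This holds for all such $a$, and both matrices are symmetric and annihilate $\mathbf 1$. Hence $M_1/\kappa_1=M_2/\kappa_2$. ∎

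### B.3. What a Clockless Worker Accumulates

Let $\mathcal J_i=\ker(I-E_i)\cap\ker C_i$. Call worker $i$ *regular* if $h_i\notin\operatorname{range}(I-E_i)+\mathcal J_i$.

**Lemma B.5.** *If $m\le N-2$, at most $m$ workers are irregular. If the workers are identical and $N\ge3$, all are regular.*

*Proof.* For each irregular worker, write $h_i=(I-E_i)h_i'+h_i''$ with $h_i''\in\mathcal J_i$. Run the point problem synchronously. Start from $w_i=a_ih_i'$ for the irregular workers, and zero elsewhere. If $b^k$ is the broadcast of iteration $k$, induction gives

$$w_i^k=a_i(h_i'+kh_i'')+\sum_{l<k}E_i^{k-1-l}H_ib^l$$

for irregular $i$.

The run is linear in $a$. Define a matrix $\Psi(\xi)$, with one row for each irregular worker, by

$$\Psi_i(\xi)a=\sum_{k\ge0}(v_i^k-a_iC_ih_i')\xi^k.$$

Since $C_ih_i''=0$, for small $|\xi|$ we have

$$\Psi_i(\xi)a=\big[D_i+\xi C_i(I-\xi E_i)^{-1}H_i\big]\sum_{k\ge0}b^k\xi^k.$$

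Hence $\Psi(\xi)$ has rank at most $m$, and rank at most 1 if the workers are identical.

Let $M$ belong to the synchronous block. Then $v_i^k=-k\gamma_i(Ma)_i+O(1)$. So $\Psi$ is analytic for $|\xi|<1$, the rank bounds persist there, and $(1-\xi)^2\Psi_i(\xi)$ tends to $-\gamma_i$ times row $i$ of $M$ as $\xi\uparrow1$. The irregular rows of $M$ therefore obey the same rank bounds.

Any $N-1$ rows of $M$ are independent, because its range is $\mathbf 1^\perp$. This proves the first claim. Identical workers are either all regular or all irregular, and the latter would give $N-1\le1$. ∎

For a regular worker, choose a row vector $\ell_i$ that vanishes on $\operatorname{range}(I-E_i)+\mathcal J_i$ and satisfies $\ell_ih_i=1$. Put $V_i=\ell_iH_i$. By (4), each arrival of worker $i$ has the effect

$$\ell_iw_i\leftarrow\ell_iw_i+x_i+V_ib.\tag{13}$$

Since $\ell_i$ vanishes on $\mathcal J_i$, we can write $\ell_i=\ell_i'(I-E_i)+\ell_i''C_i$. Put $R_i=\ell_i'H_i-\ell_i''D_i$. For identical workers, make the same choices for all $i$.

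Let $Y\in F^{\rm pt}$ have $g(Y)=0$, with worker parts $Y_i$ and broadcast part $b_Y$. Then $(I-E_i)Y_i=H_ib_Y$ and $C_iY_i=-D_ib_Y$. Therefore

$$V_ib_Y=0,\qquad\ell_iY_i=R_ib_Y.\tag{14}$$

### B.4. Counting the Corrections

Let $\Omega_1,\dots,\Omega_q$ be disjoint sets of at most $N-S$ workers each. The letter $j$ denotes the arrival set consisting of everyone outside $\Omega_j$. Define the words

$$\alpha=(1,2),\quad\alpha'=(1,2,2)\quad\text{if }q=2,$$

$$\alpha=(1,2,3),\quad\alpha'=(1,2,1,3)\quad\text{if }q=3,$$

and the blocks $\sigma_1=\alpha^L(\alpha')^L$ and $\sigma_2=\alpha^L(\alpha')^{L+1}$.

For $q=2$, all concatenations are admissible if $\tau\ge3$, and also if $\tau=2$ and $\Omega_2=\emptyset$. For $q=3$, they are admissible if $\tau\ge2$. Both blocks end in $(\alpha')^L$, and the extra copy of $\alpha'$ creates no new window of $L$ letters. The blocks are thus compatible, and $M_2=\rho M_1$ by Lemma B.4.

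Let $\nu_j$ be the number of occurrences of letter $j$ in $\sigma_2$, minus $\rho$ times the number in $\sigma_1$. Put $\nu=\sum_j\nu_j$. Every letter has different frequencies in $\alpha$ and $\alpha'$, and hence in $\sigma_1$ and $\sigma_2$. If $\nu=0$, then $\rho$ is the ratio of the block lengths. Consequently

$$\nu=0\quad\Longrightarrow\quad\nu_j\ne0\ \text{ for all }j.\tag{15}$$

Fix any $a\in\mathbb R^N$. For each block, run one period of the point problem from a state that is moved by exactly its drift, $Y^{(1)}$ or $Y^{(2)}$. The vector $Y=Y^{(2)}-\rho Y^{(1)}$ lies in $F^{\rm pt}$, and $g(Y)=-(M_2-\rho M_1)a=0$.

Let $B_j\in\mathbb R^m$ be the sum of the broadcasts at letter $j$ in the second run, minus $\rho$ times that sum in the first. Put $B=\sum_jB_j$. Summing (13) over both runs and applying (14), we obtain for every regular worker

$$\nu a_i=R_ib_Y-V_iB\qquad\text{if }i\notin\textstyle\bigcup_j\Omega_j,\tag{16}$$

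$$(\nu-\nu_j)a_i=R_ib_Y-V_i(B-B_j)\qquad\text{if }i\in\Omega_j.\tag{17}$$

Only $b_Y$ and the $B_j$ depend on $a$ on the right-hand sides.

**Proof of Theorem 4.3.** Suppose $S\le N-2$ and the workers are identical. All are regular by Lemma B.5. Take $q=2$, $\Omega_1=\{1,2\}$ and $\Omega_2=\emptyset$, and choose $a$ with distinct entries.

Subtracting (16) for workers 3 and 4 gives $\nu=0$. Subtracting (17) for workers 1 and 2 then gives $\nu_1=0$. This contradicts (15). ∎

**Proof of Theorem 4.4.** Put $s=N-S$. Take $q=2$ if $\tau\ge3$, and $q=3$ if $\tau=2$. We must show that $(q-1)m\ge qs$.

Suppose not. In both cases, $2m+1+qs\le6s\le N$. By Lemma B.5, there are at least $m+1+qs$ regular workers.

Let the rows $V_i$ of the regular workers have rank $r$ and common kernel $\mathcal K$, so $\dim\mathcal K=m-r$. Choose a set $\Omega_0$ of $m+1$ regular workers whose rows already have rank $r$. Among the other regular workers, choose disjoint sets $\Omega_1,\dots,\Omega_q$ of size $s$. By (14), $b_Y\in\mathcal K$. Equations (16) and (17) involve the $B_j$ only modulo $\mathcal K$.

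If $\nu\ne0$, then (16) puts every vector $(a_i)_{i\in\Omega_0}\in\mathbb R^{m+1}$ in the image of a fixed linear map on $\mathcal K\times(\mathbb R^m/\mathcal K)$. That space has dimension $m$, so this is impossible. Hence $\nu=0$.

Consider the linear space of tuples

$$(b_Y,B_1,\dots,B_q)\in\mathcal K\times(\mathbb R^m/\mathcal K)^q$$

that satisfy $V_iB=R_ib_Y$ for all $i\in\Omega_0$. These equations determine $B$ modulo $\mathcal K$ from $b_Y$, so the space has dimension at most $(m-r)+(q-1)r$. By (15)–(17), a fixed linear map sends it onto all vectors $(a_i)_{i\in\Omega_1\cup\dots\cup\Omega_q}$. Therefore

$$qs\le(m-r)+(q-1)r\le(q-1)m,$$

a contradiction. ∎

**Remark.** The proof uses Definition 4.1 in full only on three periodic schedules: the synchronous one and the repetitions of $\sigma_1$ and $\sigma_2$. Suppose a scheme ruled out above does converge on those three. Then some tilted problem with $d\le3$ has a period map of spectral radius greater than 1. This persists when each projection $Q$ is replaced by $\varepsilon I+(1-2\varepsilon)Q$ with small $\varepsilon>0$. That matrix is the proximal map of a strongly convex quadratic, so the scheme has exponentially growing trajectories on such quadratics.

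## Appendix C. Proof of Theorem 5.1

By scaling the objectives and multipliers, assume $\beta=1$. Put $\zeta_i=\tilde z_i+\lambda_i$. Provided the first iteration is synchronous, (3) is equivalent to the following updates, where $i$ ranges over $\Phi^k$:

$$x_i=\operatorname{prox}_{f_i}(2\tilde z_i-\zeta_i),\qquad\zeta_i\leftarrow\zeta_i+x_i-\tilde z_i,\qquad z\leftarrow\frac1N\sum_{j=1}^N\zeta_j,\qquad\tilde z_i\leftarrow z.$$

Let $\sigma_1$ be one synchronous iteration. Let $\sigma_2$ be a synchronous iteration followed by one without worker 1. Take the tilted problem with $d=2$, $a_2=1$, $a_3=-1$ and all other $a_i=0$.

We work in the invariant subspace of states that have $\tilde z_2=\tilde z_3$ and are unchanged when workers 2 and 3 are swapped and the second coordinate is reflected. There the second coordinates are $\tilde z_i''=0$ and $\zeta_i''=-g_i$, with $g$ a multiple of $a$. At $\theta=0$ they are constant. To first order, each arrival of worker $i\in\{2,3\}$ changes $g_i$ by $-\theta a_iz$. So $\mu_1=2$ and $\mu_2=4$, in the notation of Lemma B.4.

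In the first coordinate, the linear problem gives $\zeta_i\leftarrow\tilde z_i-c_i$. Thus $\kappa_1=1/N$. For $\sigma_2$, let $e_n$ and $o_n$ be the two increments of $z$ in period $n$, and put $\bar c=\sum_ic_i$. After the first two periods,

$$Ne_n=-o_{n-1}-\bar c,\qquad No_n=-e_n-o_{n-1}-\bar c.$$

These increments converge geometrically, and their limits sum to $-\kappa_2\bar c$, where

$$\kappa_2=\frac{2N-1}{N^2+N-1}.$$

In particular, for $c=0$ the first coordinates converge to a common value under either block.

For both blocks, then, $P(0)^n$ converges to a projection onto the same plane, with coordinates $(z,\chi)$. The calculations (10)–(12) apply. As $\theta\downarrow0$, the period map of $\sigma_1^{\lfloor t_1/\theta\rfloor}\sigma_2^{\lfloor t_2/\theta\rfloor}$ tends to a matrix with the simple dominant eigenvalue

$$-\frac{r_1}{r_2}=-\sqrt{\frac{2N^2+2N-2}{2N^2-N}}<-1.$$

An eigenvector $X_0$ is given by $\tilde z_i=0$ and $\lambda_i=(0,-a_i)$.

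Replace the projection onto line $i$ by $Q_i=\varepsilon I+(1-2\varepsilon)\operatorname{proj}_i$. This is the proximal map of a strongly convex quadratic, and the symmetry is preserved. Choose $\theta$ small, and then $\varepsilon$ small. By continuity, the period map has a simple eigenvalue of modulus greater than 1 whose spectral projection does not annihilate $X_0$. The run from $X_0$ therefore grows exponentially.

This growth is visible in $z$ and in the $x_i$, because the update can be written in two ways:

$$\zeta_i\leftarrow(I-Q_i)\zeta_i+(2Q_i-I)\tilde z_i=\tilde z_i+(I-Q_i^{-1})x_i.$$

Since $\|I-Q_i\|<1$, the first form bounds the state by a constant times $1+\max_{j\le k}\|z^j\|$. The second bounds it by a constant times $1+\sum_{j\le k}\max_i\|x_i^j\|$. Both limits superior in the theorem thus exceed 1.

Finally, add the linear function $\langle(0,-a_i),x\rangle$ to $f_i$ and start from $\lambda_i^0=0$. Since $\sum_ia_i=0$, this shifts each multiplier by a constant and leaves all $x_i^k$ and $z^k$ unchanged. ∎
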